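# Low-Rank Truncation as a High-Pass Filter: Distributional Associations vs Token Interactions in a ReLU Feed-forward Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the input matrix of a feed-forward layer by a low-rank approximation (LASER) can turn a generic prediction such as "the" into the correct answer. Chen, Bruna and Bietti proved such an effect for a linear memory with two input tokens. We determine what truncation does to a nonlinear layer. Our model is a bias-free two-layer ReLU network, with both layers trained by SGD. Its input holds fixed, centered embeddings of $n$ tokens, with amplitude $\rho$, together with unrelated high-dimensional content. We work in the limit of small steps, large dimension and large width-to-dimension ratio.

At large output scale and small $\rho$, we prove the following for every context-dependent next-token distribution with full support. Long training makes the network Bayes optimal, while its truncation at a suitable rank keeps, to leading order, only the highest-order interactions between tokens. When all token directions rise above the bulk of the spectrum, the effect at large output scale is an exact filter. It multiplies unigram logits by about $\rho$, single-token effects by about $1$, and $j$-token interactions by at least $\rho^{1-j}$. For distributions without interactions and $\rho\to0$, removal of the unigram also holds in a feature-learning regime with arbitrarily large spectral outliers. We apply the results to factual and in-context recall tasks on which the Bayes predictor prefers a generic token.

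## 1 Introduction

A language model must combine simple statistics with information spread over its context. After "Madrid is located in", the bigram "in the" competes with the answer "Spain", which depends on the subject and the relation together. Sharma et al. (2023) found that keeping only the top singular directions of one feed-forward matrix often settles this competition in favor of the answer. They also found that the discarded directions, used alone, tend to predict generic words. Chen et al. (2025) interpreted this as a separation between *distributional associations*, which depend on the last token, and *reasoning*, which depends on several tokens.

This finding is puzzling. Generic words are the strongest pattern in the data, so one would expect them in the largest singular directions. Chen et al. (2025, Theorem 3) prove that truncation removes the generic token from a linear associative memory with two input tokens. With four or more tokens, however, the same model eventually puts the generic token in its top singular direction (Section 2.2). Why, then, does truncation remove the most frequent associations and spare the more complex ones?

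We answer this question for a ReLU feed-forward layer with a fixed input representation. The answer rests on the nonlinearity and on unrelated content in the residual stream, which the linear model leaves out. With $\rho$ the amplitude of the relevant tokens in the input, our results in the high-dimensional limit are as follows.

- **Truncation selects the highest-order interactions** (Theorem 1). This holds for every context-dependent next-token distribution with full support, at large output scale and small $\rho$. We derive the retained subspace from the training dynamics.
- **Truncation is an explicit filter** (Theorem 2). This holds at large output scale, for any $\rho$ and any training time at which all token directions are spectral outliers. The discarded part then computes a multiple of the unigram logits.
- **Removal of the unigram survives strong feature learning** (Theorem 3). For distributions without interactions and $\rho\to0$, the top directions and the tail split the logits exactly, with outliers of any size.

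Section 4 applies these results to recall tasks. In particular, at large output scale, the ReLU layer denoises the associative task of Chen et al. for every vocabulary size $N\ge3$, every noise level and every $\rho\le1/2$.

**Related work.** The closest result is Theorem 3 of Chen et al. (2025). Nguyen and Nguyen-Tang (2025) prove convergence on noisy in-context recall for transformers reparameterized by a few scalars. Staats et al. (2024) study the removal of singular values empirically. Defilippis et al. (2025) describe the spectra of diagonal and quadratic networks, where the bulk reflects estimation noise. Here the full model is already Bayes optimal, and truncation changes it in a systematic way. We know of no earlier theorem that identifies this change for a trained ReLU network and a general next-token distribution.

Outliers created by gradient steps are analyzed by Ba et al. (2022) and Dandi et al. (2023). Beaglehole et al. (2024) compute the early evolution of the Gram matrix of weight changes, which resembles the first term of our formula (9). Our proofs use the tangent kernel (Jacot et al., 2018), output scaling (Chizat et al., 2019), and the passage from mean-field to kernel dynamics (Mei et al., 2019). Proposition 1 adapts the dimension-free dynamics of Abbe et al. (2022), in which irrelevant coordinates smooth the activation.

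## 2 Preliminaries

### 2.1 Associations and Interactions

A *language* consists of a distribution $\mu$ with full support on contexts $z\in[N]^n$, where $N\ge3$, and a conditional law $p(\cdot\mid z)$ on $V$ next tokens. It is *positive* if $p(y\mid z)>0$ for all $y,z$. In that case, let $f(z)\in\mathbb R^V$ be the vector $\log p(\cdot\mid z)$, shifted to have sum zero.

Every function $h$ of the context has a unique Hoeffding decomposition $h=\sum_{S\subseteq[n]}h_S$. Here $h_S$ depends only on the tokens at positions in $S$, and its uniform average over any one of them is zero. The *order-$j$ part* of $h$ is
$$h^{[j]}=\sum_{|S|=j}h_S .$$

We call $f^{[0]}$ the unigram logits. Any contribution to $f$ that depends only on the last token lies in $f^{[0]}+f^{[1]}$. Parts of order at least two combine several tokens, which is how Chen et al. (2025) delimit reasoning. The *order* of a positive language is the largest $D$ with $f^{[D]}\ne0$.

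### 2.2 Truncation in a Linear Memory

LASER replaces a matrix $W$ by its best rank-$k$ approximation $W^{(k)}$. In the *noisy associative task* of Chen et al. (2025), the input $i\in[N]$ is uniform. The output is $i$ with probability $1-\alpha$ and a generic token $\tau$ with probability $\alpha\in(0,1)$.

Train a linear map with orthonormal embeddings on this task, by gradient flow from zero. By symmetry it has diagonal entries $a$, off-diagonal entries $b$, and entries $c$ in the row of $\tau$. Its columns sum to zero, so $a+(N-1)b+c=0$. Its singular values are $a-b$, with multiplicity $N-1$, and $|c|\sqrt{N+1}$. The last component contains the whole row of $\tau$.

The loss tends to its infimum, so $a-b\to\infty$ while $c-a$ stays bounded. Hence
$$\frac{|c|\sqrt{N+1}}{a-b}\longrightarrow\frac{N-1}{\sqrt{N+1}} .$$
For $N\ge4$ this limit exceeds one, so every truncation of positive rank eventually leaves the logit of $\tau$ intact. Chen et al. note that the order of the singular values may change with $N$. The calculation shows that, after long training, it changes for every $\alpha$.

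## 3 A ReLU Layer on General Next-token Data

**Data and task.** We model the input of a feed-forward layer after attention has gathered the relevant tokens. The *token space* $\mathcal E\subset\mathbb R^d$ is an orthogonal sum of $n$ subspaces of dimension $N-1$, and we put $k_0=n(N-1)$. In subspace $l$, the embeddings $e_l(1),\dots,e_l(N)$ are unit vectors forming a centered regular simplex. The input is
$$x=\rho\,s(z)+\bar\rho\,\zeta,\qquad s(z)=\frac1{\sqrt n}\sum_{l=1}^ne_l(z_l),\qquad \bar\rho=\sqrt{1-\rho^2},\tag{1}$$
where $\rho\in(0,1)$.

The unit vector $\zeta\in\mathcal E^\perp$ stands for the rest of the residual stream. It is independent of $(z,y)$ and satisfies $\|\mathbb E\,\zeta\zeta^\top\|\le\delta$. For example, a uniform $\zeta$ has $\delta=1/(d-k_0)$. Thus $\rho^2$ is the share of the input energy that matters for this prediction.

**Model and training.** With $\sigma(v)=\max(v,0)$, the logits are
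$$\xi(x)=\frac\gamma m\,A\,\sigma(Wx),\qquad A\in\mathbb R^{V\times m},\quad W\in\mathbb R^{m\times d}.$$
All entries start as independent standard Gaussians. We run $\lfloor t/\eta\rfloor$ steps of SGD on the cross-entropy loss, with one fresh sample per step and learning rate $\eta m/\gamma^2$. Writing $r=\mathbb 1_y-\operatorname{softmax}\xi(x)$, a column $a$ of $A$ and the matching row $w$ of $W$ are updated by
$$a\leftarrow a+\frac\eta\gamma\,\sigma(w\cdot x)\,r,\qquad w\leftarrow w+\frac\eta\gamma\,\langle a,r\rangle\,\sigma'(w\cdot x)\,x.\tag{2}$$

After training, $\xi^{\rm top}$ and $\xi^{\rm tail}$ denote the logits with $W$ replaced by $W^{(k)}$ and by $W-W^{(k)}$. All three models are evaluated on inputs (1) with a fresh $\zeta$.

**The limit.** With the language and $\rho,\gamma,t$ fixed, we let
$$\varepsilon:=\sqrt\eta+\sqrt{d/m}+\sqrt\delta/\eta\longrightarrow0 .$$
For uniform $\zeta$ and large $d$, a given accuracy therefore needs width linear in $d$ and a number of samples independent of $d$.

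### 3.1 Truncation removes the smoothing of the activation

Let $G$ be an independent standard Gaussian, and put $\bar\sigma(v)=\mathbb E\,\sigma(v+\bar\rho G)$. We abbreviate $s=s(z)$ and $s'=s(z')$. Let $\theta=(a,u)\in\mathbb R^V\times\mathcal E$ start as a standard Gaussian and follow
$$\dot a=\frac1\gamma\sum_z\bar\sigma(\rho u\cdot s)\,R(z),\qquad \dot u=\frac\rho\gamma\sum_z\langle a,R(z)\rangle\,\bar\sigma'(\rho u\cdot s)\,s,\tag{3}$$
where
$$R(z)=\mu(z)\big(p(\cdot\mid z)-\operatorname{softmax}F(z)\big),\qquad F(z)=\gamma\,\mathbb E[a\,\bar\sigma(\rho u\cdot s)].$$
For $b\in\mathcal E$ and $\omega\ge0$, define at time $t$
$$H_t=\mathbb E[uu^\top],\qquad \mathcal F_t(b,\omega)=\gamma\,\mathbb E[a\,\sigma(u\cdot b+\omega G)].$$
We say that $H_t$ has a *gap at $k$* if its $k$-th largest eigenvalue exceeds $1$ and, when $k<k_0$, also exceeds the next eigenvalue.

**Proposition 1** (High-dimensional limit). *Fix any language and any $\rho\in(0,1)$, $\gamma>0$, $t>0$. As $\varepsilon\to0$, in probability,*
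$$\|W^\top W/m-H_t\oplus I\|\to0,\qquad \xi(x)\to F(z)=\mathcal F_t(\rho s,\bar\rho).$$
*If $H_t$ has a gap at $k$, and $P$ projects onto its top $k$ eigenvectors, then also*
$$\xi^{\rm top}(x)\to F^{\rm top}(z):=\mathcal F_t(\rho Ps,0),\qquad \xi^{\rm tail}(x)\to F^{\rm tail}(z):=\mathcal F_t\big(\rho(s-Ps),\bar\rho\big).$$

This identifies the mechanism. During training, the bulk of $W$ passes unrelated content to each neuron. On a signal $v$ of size $\rho$, the neuron therefore acts as
$$\bar\sigma(v)=\frac{\bar\rho}{\sqrt{2\pi}}+\frac v2+\frac{v^2}{2\bar\rho\sqrt{2\pi}}+\cdots .$$
After truncation it acts as $\sigma(v)=v/2+|v|/2$. Its mean falls from order $1$ to order $\rho$, its linear part is unchanged, and its nonlinear part grows from order $\rho^2$ to order $\rho$. The theorems below turn this observation about one neuron into statements about the trained network.

### 3.2 The top singular directions keep the highest-order interactions

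Put $j^+=j+1$ for odd $j\ge3$, and $j^+=j$ otherwise. This rounding appears because the odd part of the ReLU is linear. For a positive language of order $D$, let
$$f^{\rm high}=\begin{cases}f^{[D]}+f^{[D-1]}&\text{if $D\ge4$ is even,}\\ f^{[D]}&\text{otherwise.}\end{cases}$$

**Theorem 1** (Truncation extracts the highest order). *For every positive language of order $D\ge1$, there are a rank $k\in\{1,\dots,k_0\}$, weights $\psi(z)\ge1$ and constants $\rho_0,C>0$ such that the following holds for each $\rho\le\rho_0$. For all large $t$, and then all large $\gamma$, the matrix $H_t$ has a gap at $k$. Moreover, for every context $z$,*
$$\lim_{t\to\infty}\lim_{\gamma\to\infty}F(z)=f(z),$$
$$\Big|\,\rho^{D^+-1}\lim_{t\to\infty}\lim_{\gamma\to\infty}F^{\rm top}(z)-\psi(z)\,f^{\rm high}(z)\Big|\le C\rho .$$

We make three observations.

1. The language needs no symmetry or low-rank structure. Its unigram and bigram effects may be much stronger than $f^{\rm high}$, at the price of a smaller $\rho_0$.
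2. If $D\ge2$ and $f^{\rm high}(z)$ has a unique largest coordinate, the truncated model gives that token probability tending to one as $\rho\to0$.
3. The proof explains the order of the singular values. Fitting an order-$j$ effect changes $H_t$ by an amount of order $\gamma^{-2}\rho^{-2j^+}$. The top directions thus belong to the effects that are hardest to express.

### 3.3 An exact filter, with the unigram in the tail

Let
$$\Phi(v)=\frac{\sqrt{1-v^2}+2v(\pi-\arccos v)}{2\pi}.$$
Let $c_1,\dots,c_n$ be independent, each equal to $1$ with probability $1/N$ and to $-1/(N-1)$ otherwise, and let $\bar c$ be their mean. Define
$$\lambda_j(v)=\mathbb E[\Phi(v\bar c)\,c_1\cdots c_j],\qquad \chi_j=\frac{\rho\,\lambda_j(\rho)}{\lambda_j(\rho^2)}.$$

Lemma B.2 shows that the limits
$$g_t=\lim_{\gamma\to\infty}F,\qquad M_t=\lim_{\gamma\to\infty}\gamma^2(H_t-I)$$
exist, and computes them. The condition $M_t\succ0$ says that all token directions rise above the bulk.

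**Theorem 2** (Filter law). *Fix any language, $\rho\in(0,1)$ and $t>0$ such that $M_t\succ0$. Then $H_t$ has a gap at $k=k_0$ for large $\gamma$, and*
$$\lim_{\gamma\to\infty}F^{\rm top}=\sum_{j=0}^n\chi_j\,g_t^{[j]},\qquad \lim_{\gamma\to\infty}F^{\rm tail}=\frac{\bar\rho}{2\pi\lambda_0(\rho^2)}\;g_t^{[0]}.$$
*For all $N\ge3$ and $n\ge1$, the gains satisfy*
$$\rho\le\chi_0\le\rho+2\rho^3,\qquad 1\le\chi_1\le1+\rho,\qquad \chi_j\ge\rho^{1-j}.\tag{4}$$

The gains do not depend on $\mu$, $p$ or $t$. The logits of the truncated model can thus be computed from those of the full model, without looking at the weights. The tail makes the same prediction in every context.

The hypothesis holds for small $\rho$ and large $t$ whenever the rank in Theorem 1 equals $k_0$. For $n=D=2$, this means that the rows of the table $f^{[2]}$ span $N-1$ dimensions, and so do its columns. For the two tasks in Corollary 2, we verify the hypothesis on an explicit range of $\rho$.

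### 3.4 Large outliers: the unigram is still removed

At large $\gamma$ the weights move little, and the outliers exceed the bulk by an amount of order $\gamma^{-2}$. We now allow both layers to move by an arbitrary multiple of their initial size.

For a positive language of order one, write $f(z)=f^{[0]}+Bs(z)$, where $B:\mathcal E\to\mathbb R^V$ is linear. This covers every context-dependent positive language with $n=1$.

**Theorem 3** (Feature-learning regime). *Fix a positive language of order one and any $\gamma_1>0$. Take $\gamma=\gamma_1/\rho$, $t=T/\rho^2$ and $k=\operatorname{rank}B$. For all large $T$, and then all small $\rho$, the matrix $H_t$ has a gap at $k$. The norm of each of*
$$F-f,\qquad F^{\rm top}-f^{[1]},\qquad F^{\rm tail}-f^{[0]},\qquad H_t-\big(I+4B^\top B/\gamma_1^2\big)^{1/2}$$
*vanishes under $\lim_{T\to\infty}\limsup_{\rho\to0}$.*

Small $\gamma_1$ gives arbitrarily large outliers. The tail predicts the normalized geometric mean $p_0$ of the distributions $p(\cdot\mid z)$. The truncated model predicts in proportion to $p(y\mid z)/p_0(y)$, which has the form of the prior correction that Holtzman et al. (2021) apply when scoring answers.

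## 4 Consequences for Recall Tasks

We first consider two tasks with general bigram tables.

**Factual recall.** A context is a subject $i$ and a relation $l$, and the answer is $\varphi(i,l)$. For $\alpha\in(0,1)$ and a positive bigram table $\pi$, let
$$p(y\mid i,l)=(1-\alpha)\,\mathbb 1\{y=\varphi(i,l)\}+\alpha\,\pi(y\mid l).$$
Let $\Lambda_-$ and $\Lambda_+$ be the smallest and largest values of $\log\big(1+\frac{1-\alpha}{\alpha\,\pi(\varphi(i,l)\mid l)}\big)$. We assume that the answers are diverse: each fills at most a fraction $q<\Lambda_-/(3\Lambda_+)$ of any row or column of $\varphi$.

**In-context recall.** Let $V=N$ and $3\le n\le N+1$. For any positive $\pi$ and any $\Lambda>0$, let
$$p(y\mid z)\ \propto\ \pi(y\mid z_n)\,\exp\big(\Lambda\cdot\#\{l\le n-2:\ z_l=z_n,\ z_{l+1}=y\}\big).$$
A context has answer $\bar y$ if $z_n$ occurs among its first $n-2$ tokens and each such occurrence is followed by $\bar y$.

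**Corollary 1.** *In both tasks, take the rank and the limits of Theorem 1. The full model predicts $p(\cdot\mid z)$. On every context that has an answer, the truncated model gives that answer probability tending to one as $\rho\to0$.*

The full model may prefer a generic token on every context. In factual recall, this happens whenever $\alpha\,\pi(\tau\mid l)>1/2$ for all $l$.

For symmetric tasks, the admissible range of $\rho$ is explicit and does not shrink with the vocabulary.

**Corollary 2.** *Take $k=k_0$, and let $\gamma\to\infty$ and then $t\to\infty$.*

*(a) Consider the noisy associative task of Section 2.2, with any $N\ge3$, $\alpha\in(0,1)$ and $\rho\le1/2$. The full model becomes Bayes optimal. The truncated model gives the correct token probability tending to one, and the tail gives $\tau$ probability tending to one.*

*(b) Let $N\ge3$ be prime, and let $(i,l)$ be uniform on $\mathbb Z_N^2$. The output tokens are the elements of $\mathbb Z_N$ and $N$ generic tokens $\tau_l$. For $0<\Lambda<\Lambda'$, let*
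$$p(y\mid i,l)\ \propto\ \exp\big(\Lambda\,\mathbb 1\{y=i+l\}+\Lambda'\,\mathbb 1\{y=\tau_l\}\big).$$
*If $\rho\le\Lambda/(2\Lambda')$, then on every context the full model ranks $\tau_l$ first and the truncated model ranks $i+l$ first.*

## 5 Discussion and Limitations

In this model, truncation weakens generic predictions and also amplifies interactions. The amplification applies whether or not the interactions are useful, so truncation can improve accuracy while worsening the loss. The theory also suggests a measurement on pretrained models: interaction terms in the output of a truncated layer should grow relative to its mean. We have not run this experiment.

The input representation is fixed, so we do not explain how attention learns it or which layer of a deep model is best to truncate. The embeddings are centered and the layer has no biases. A bias or a large common offset would give the unigram another place to be stored. The gains are specific to the ReLU, and our thresholds on $t$, $\gamma$ and $\varepsilon$ are not explicit. Finally, the results for orders two and above need a large output scale. Extending them to strong feature learning remains open.

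## Appendix A. Proof of Proposition 1

In this appendix, constants may depend on the language and on $\rho,\gamma,t$, but not on $\eta,m,d,\delta$.

**The flow is well defined.** Write (3) as $\dot\theta=\mathcal V(\theta,R)$, and put $Z=1+|\theta(0)|$. We always have $\sum_z|R(z)|\le2$. Since $\bar\sigma'$ and $\bar\sigma''$ are bounded,
$$|\mathcal V(\theta,R)|\le C(1+|\theta|),\qquad |\mathcal V(\theta,R)-\mathcal V(\tilde\theta,R)|\le C(1+|\tilde\theta|)\,|\theta-\tilde\theta|.\tag{5}$$
Hence $|\theta|\le CZ$ on $[0,t]$. Two drivers $R,\tilde R$ give trajectories within $Ce^{CZ}\int|R-\tilde R|$ of each other. Since $\mathbb E\,e^{CZ}<\infty$, Picard iteration on $R$ gives a unique solution. It also follows that $R$ is Lipschitz in time, and that one Euler step has error at most $C\eta^2Z^2$.

**Fresh Gaussians.** Let $J=\lfloor t/\eta\rfloor$. Index the training samples by $0,\dots,J-1$, and let $\zeta_J$ be the test vector. Let $\delta'$ be the Frobenius distance between the Gram matrix of $\zeta_0,\dots,\zeta_J$ and the identity. Then $\mathbb E\,\delta'^2\le(J+1)^2\delta\to0$.

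Condition on these vectors, assume $\delta'\le1/2$, and put $\varepsilon'=\sqrt\eta+m^{-1/2}+\delta'$. Gram–Schmidt gives
$$\zeta_i=\zeta_i^\parallel+\kappa_i\hat\zeta_i,\qquad |\zeta_i^\parallel|\le\delta',\qquad 1-\delta'\le\kappa_i\le1,$$
where the $\hat\zeta_i$ are orthonormal and $\zeta_i^\parallel$ lies in the span of the earlier vectors.

After $i$ steps, write row $j$ of $W$ as $w_j^i=u_j^i+v_j+\Delta_j^i$. Here $u_j^i\in\mathcal E$, the vector $v_j$ is the initial component in $\mathcal E^\perp$, and $\Delta_j^i\in\operatorname{span}(\zeta_l:l<i)$. Put $\theta_j^i=(a_j^i,u_j^i)$, $Z_j=1+|\theta_j^0|$ and $G_{ji}=v_j\cdot\hat\zeta_i$. Then
$$w_j^i\cdot x_i=\rho\,u_j^i\cdot s(z_i)+\bar\rho\,(v_j+\Delta_j^i)\cdot\zeta_i^\parallel+\bar\rho\,\kappa_iG_{ji}.\tag{6}$$
Let $\mathcal P_i$ be the $\sigma$-field generated by all $\theta_j^0$ and all $z_l,y_l,G_{jl}$ with $l<i$. The first two terms of (6) are $\mathcal P_i$-measurable. The variable $G_{ji}$ is a standard Gaussian, independent of $\mathcal P_i$ and $(z_i,y_i)$.

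**A priori bounds.** With the convention $0/0=0$, define
$$X_{ji}=Z_j+|v_j\cdot\zeta_i|+|v_j\cdot\zeta_i^\parallel|/\delta'+\eta\sum_{l<J}|v_j\cdot\zeta_l|.$$
These families are i.i.d. over $j$, and each of their moments is bounded uniformly in $i$. By (2), the quantity $|\theta_j^i|+|\Delta_j^i|$ grows in one step by at most $C\eta(|\theta_j^i|+|\Delta_j^i|+|v_j\cdot\zeta_i|)$. Grönwall's inequality gives
$$\max_{l\le J}\big(|\theta_j^l|+|\Delta_j^l|\big)+|w_j^i\cdot x_i|\le CX_{ji}.$$
In particular, the second term of (6) is at most $C\delta'X_{ji}$ in absolute value.

**Coupling.** Let $\bar\theta_j=(\bar a_j,\bar u_j)$ solve (3) from $\theta_j^0$. Define
$$\bar r_i=\mathbb 1_{y_i}-\operatorname{softmax}\mathcal F_{i\eta}(\rho s(z_i),\bar\rho),\qquad d_i=|r_i-\bar r_i|\le2,$$
$$E_{ji}=|\theta_j^i-\bar\theta_j(i\eta)|,\qquad Y_i=\frac1m\sum_jX_{ji}E_{ji}.$$

Fix $b\in\mathcal E$ and $\omega\ge0$ with $|b|,\omega\le1$. After $i$ steps, the output at $b+\omega\zeta_i$ differs from
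$$\frac\gamma m\sum_j\bar a_j\,\sigma(\bar u_j\cdot b+\omega\,v_j\cdot\zeta_i)$$
by at most $CY_i+C\delta'm^{-1}\sum_jX_{ji}^2$. The displayed expression is an average of i.i.d. terms with mean $\mathcal F_{i\eta}(b,\omega)$ and bounded variance. Therefore
$$\mathbb E\,|\xi(b+\omega\zeta_i)-\mathcal F_{i\eta}(b,\omega)|\le C\,\mathbb EY_i+C\varepsilon'.\tag{7}$$
Taking $b=\rho s(z)$ for each of the finitely many contexts gives $\mathbb E\,d_i\le C\,\mathbb EY_i+C\varepsilon'$.

Next consider the increment of $\theta_j^i$. Replacing $r_i$ by $\bar r_i$ changes it by at most $C\eta X_{ji}d_i$. The maps
$$(v,\kappa)\mapsto\mathbb E\,\sigma(v+\bar\rho\kappa G),\qquad (v,\kappa)\mapsto\mathbb E\,\sigma'(v+\bar\rho\kappa G)$$
are Lipschitz on $\mathbb R\times[1/2,1]$. By (6), the modified increment thus has conditional mean $\eta\,\mathcal V(\theta_j^i,R_{i\eta})+O(\eta\delta'X_{ji}^2)$ given $\mathcal P_i$.

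Its deviations from this mean are martingale differences with second moment $O(\eta^2)$. By Doob's inequality, the largest norm $S_j$ of their partial sums satisfies $\mathbb ES_j^2\le C\eta$. Using (5) and Grönwall's inequality pathwise,
$$E_{ji}\le Ce^{CZ_j}\Big(\eta+S_j+\eta\sum_{l<i}\big(\delta'X_{jl}^2+X_{jl}d_l\big)\Big).$$

Multiply by $X_{ji}$ and average over $j$. The average $m^{-1}\sum_je^{CZ_j}X_{ji}X_{jl}$ has bounded mean and variance $O(1/m)$. Since $d_l\le2$, its product with $d_l$ has expectation at most $C\,\mathbb Ed_l+Cm^{-1/2}$. Bounding the other terms by Cauchy–Schwarz, we obtain
$$\mathbb EY_i\le C\varepsilon'+C\eta\sum_{l<i}\mathbb E\,d_l\le C\varepsilon'+C\eta\sum_{l<i}\mathbb EY_l .$$
So $\mathbb EY_J\le C\varepsilon'$. By (7), $\xi(b+\omega\zeta_J)\to\mathcal F_t(b,\omega)$ in probability.

**The spectrum.** The Gram matrix of the $\zeta_l$ has norm at most $3/2$, so (2) gives
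$$|\Delta_j^J|^2\le C\eta^2\sum_{l<J}|a_j^l|^2\le C\eta X_{jJ}^2 .$$
Also $m^{-1}\sum_jE_{jJ}^2\le CY_J$. Let $\bar W$ have rows $\bar u_j(t)+v_j$. Then $\|W-\bar W\|_F^2/m\to0$ in probability.

The rows of $\bar W$ are i.i.d., have bounded sub-Gaussian norm, and have second moment $H_t\oplus I$. For such rows, the empirical second moment converges in operator norm, in probability, as $d/m\to0$ (Vershynin, 2012, Remark 5.40). This proves the spectral claim.

If there is a gap at $k$, continuity of spectral projectors gives $W^{(k)}=W\hat P$ with $\|\hat P-P\|\to0$. We have $\xi^{\rm top}(x)=\xi(\hat Px)$ and $\xi^{\rm tail}(x)=\xi(x-\hat Px)$. The Lipschitz constant of $\xi$ is at most $\gamma\|A\|_F\|W\|/m$, which is bounded in probability. We may therefore replace $\hat Px$ by $Px=\rho Ps$ and apply (7). ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Useful lemmas

The series of $\arcsin v$ and $\sqrt{1-v^2}$ give $\Phi(v)=\sum_\ell\Phi_\ell v^\ell$, where
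$$\Phi_0=\frac1{2\pi},\qquad\Phi_1=\frac12,\qquad \Phi_{2i}=\frac{1}{2\pi\,4^{i-1}}\binom{2i-2}{i-1}\Big(\frac2{2i-1}-\frac1{2i}\Big)>0\quad(i\ge1).$$
All other coefficients vanish. Thus $j^+$ is the least $\ell\ge j$ with $\Phi_\ell>0$. Since $\Phi(1)=1$, we have $\sum_{\ell\ge2}\Phi_\ell<0.35$.

Put $\Psi(v)=\Phi(v)-v\Phi'(v)$. Let $K$ and $K_\Psi$ be the matrices, indexed by contexts, with entries $\Phi(\rho^2s\cdot s')$ and $\Psi(\rho^2s\cdot s')$. They act on $\mathbb R^V$-valued functions coordinatewise.

**Lemma B.1** (Diagonalization). *The matrix $[(s\cdot s')^\ell]_{z,z'}$ multiplies order-$j$ parts by $N^n\nu_{j\ell}$, where $\nu_{j\ell}=\mathbb E[\bar c^{\,\ell}c_1\cdots c_j]\ge0$. We have $\nu_{j\ell}=0$ for $\ell<j$, and $\nu_{j,j^+}>0$. Consequently $[\Phi(v\,s\cdot s')]$ multiplies order-$j$ parts by $N^n\lambda_j(v)$. This number is positive for $v\in(0,1)$, and*
$$\lambda_j(v)=\sum_{\ell\ge j^+}\Phi_\ell\,\nu_{j\ell}\,v^\ell .\tag{8}$$

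*Proof.* For fixed $z$ and uniform $z'$, the numbers $e_l(z_l)\cdot e_l(z_l')$ have the law of $c_1,\dots,c_n$, and their mean is $s\cdot s'$. At one position, averaging against a kernel $h(c_l)$ multiplies constants by $\mathbb E\,h(c_l)$. It multiplies mean-zero functions by
$$\frac1N\Big(h(1)-h\big(-\tfrac1{N-1}\big)\Big)=\mathbb E[h(c_l)\,c_l].$$
Taking tensor products, a kernel $h(c_1,\dots,c_n)$ multiplies the component indexed by $S$ by $N^n\,\mathbb E[h\prod_{l\in S}c_l]$.

The moment $\mathbb E\,c_l^i=(1+(-1)^i(N-1)^{1-i})/N$ vanishes for $i=1$. It is positive for all other $i\ge0$, because $N\ge3$. Expand $\bar c^{\,\ell}c_1\cdots c_j$ into monomials. If $\ell<j$, each monomial has an exponent equal to one. If $\ell\ge j\ge1$, some monomial has no such exponent. Finally, $\nu_{00}=1$. ∎

**Lemma B.2** (Large output scale). *Fix any language and $\rho,t$. Let $\beta$ solve*
$$\dot\beta(z)=\mu(z)\big(p(\cdot\mid z)-\operatorname{softmax}g(z)\big),\qquad g=K\beta,\qquad\beta_0=0 .$$
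*As $\gamma\to\infty$, we have $F\to g_t$ and $\gamma^2(H_t-I)\to M_t$, where*
$$M_t=\rho^2\sum_{z,z'}\langle\beta_t(z),\beta_t(z')\rangle\,\Phi'(\rho^2s\cdot s')\,ss'^\top+2\rho^2\sum_zss^\top\int_0^t\big\langle\dot\beta(z),(K_\Psi\beta)(z)\big\rangle .\tag{9}$$
*Moreover, if $b_\gamma\to b$, then*
$$\mathcal F_t(b_\gamma,\omega)\to\sum_{z'}\mathcal K(b,\omega;z')\,\beta_t(z'),\qquad \mathcal K(b,\omega;z')=|(b,\omega)|\;\Phi\Big(\frac{\rho\,b\cdot s'}{|(b,\omega)|}\Big),\tag{10}$$
*where $\mathcal K(0,0;z')=0$.*

*Proof.* By (3), $|\theta-\theta(0)|\le CZ/\gamma$ on $[0,t]$, with $C$ independent of $\gamma\ge1$. We have $\mathcal F_0=0$ and, for almost every time,
$$\dot{\mathcal F}(b,\omega)=\sum_{z'}\mathbb E\Big[\sigma(u\cdot b+\omega G)\,\bar\sigma(\rho u\cdot s')\,I+\rho(b\cdot s')\,\sigma'(u\cdot b+\omega G)\,\bar\sigma'(\rho u\cdot s')\,aa^\top\Big]R(z').$$

Suppose $(b,\omega)\ne0$. Then $u(0)\cdot b+\omega G\ne0$ almost surely. By dominated convergence, the expectation evaluated at $b_\gamma$ converges, uniformly on $[0,t]$, to its value at $b$ and $\theta(0)$. If $(b,\omega)=0$, the expectation is $O(|b_\gamma|)$.

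For standard Gaussians $X,X'$ with correlation $v$, the formulas of Cho and Saul (2009) give
$$\mathbb E[\sigma(X)\sigma(X')]+v\,\mathbb E[\sigma'(X)\sigma'(X')]=\Phi(v).$$
Write $\bar\sigma$ as an average over a Gaussian independent of $G$. The limiting expectation is then $\mathcal K(b,\omega;z')I$.

Since $\mathcal K(\rho s,\bar\rho;z')=K_{zz'}$, we get $F=K\int R+o(1)$ uniformly on $[0,t]$. Grönwall's inequality gives $\int R\to\beta$ and $R\to\dot\beta$ uniformly. This proves $F\to g_t$ and (10).

For the second moment, put $\mathcal J(z)=\gamma\,\mathbb E[\bar\sigma'(\rho u\cdot s)\,ua^\top]$. This matrix vanishes at time zero, and
$$\gamma^2\dot H=\rho\sum_z\big(\mathcal J(z)R(z)s^\top+\text{transpose}\big).$$
Differentiate $\mathcal J(z)$ using (3). The factor $\gamma$ cancels, and dominated convergence gives the uniform limit $\sum_{z'}h(z,z')\dot\beta(z')^\top$. Here, for standard Gaussian $u$,
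$$h(z,z')=\mathbb E\Big[\bar\sigma'(\rho u\cdot s)\,\bar\sigma(\rho u\cdot s')\,u+\rho\,\bar\sigma'(\rho u\cdot s')\big(\bar\sigma'(\rho u\cdot s)\,s'+\rho(s\cdot s')\,\bar\sigma''(\rho u\cdot s)\,u\big)\Big].$$
This is the gradient in $b$ of the Gaussian expression for $\mathcal K(b,\bar\rho;z')$, taken at $b=\rho s$. Differentiating the closed form in (10) instead gives
$$h(z,z')=\rho\,\Phi'(\rho^2s\cdot s')\,s'+\rho\,\Psi(\rho^2s\cdot s')\,s .$$
Hence $\gamma^2\dot H$ converges uniformly to
$$\rho^2\sum_{z,z'}\langle\dot\beta(z),\beta(z')\rangle\Big(\Phi'(\rho^2s\cdot s')\,(s's^\top+ss'^\top)+2\,\Psi(\rho^2s\cdot s')\,ss^\top\Big).$$
This is the time derivative of (9). ∎

Let $L(g)=\sum_z\mu(z)\,\mathrm{KL}\big(p(\cdot\mid z)\,\|\,\operatorname{softmax}g(z)\big)$ be the excess loss. For a positive language, the sum-zero logits with $L(g)\le L(0)$ form a compact convex set. The Hessian of $L$ is positive definite on sum-zero directions. On this set, therefore,
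$$|g-f|^2\le C\,L(g),\qquad|\nabla L(g)|\le C\,|g-f|,\tag{11}$$
with $C$ depending only on the language.

**Lemma B.3** (Convergence). *For every language, $L(g_t)\to0$. For a positive language, $\beta_t\to\beta_*:=K^{-1}f$, and $M_t$ has a limit $M_\infty$. For small $\rho$, the limit of the second term of (9) has norm at most $C\rho^2|\beta_*|$, with $C$ independent of $\rho$.*

*Proof.* We have $\dot\beta=-\nabla L(g)$ and $K\succ0$. So $L(g_t)$ is nonincreasing, and each $g_t(z)$ has sum zero. For any $\beta^\circ$, convexity gives
$$\frac d{dt}\big\langle\beta-\beta^\circ,K(\beta-\beta^\circ)\big\rangle\le-2\big(L(g)-L(K\beta^\circ)\big).$$
Thus $L(g_t)\to\inf L=0$. For a positive language, (11) gives $g_t\to f$. Taking $\beta^\circ=\beta_*$ also gives $\int_0^\infty L(g_t)\,dt\le\frac12\langle f,\beta_*\rangle$.

Put $\mathcal B=K_\Psi K^{-1}$. The integral in (9) equals
$$\langle\beta_t(z),(\mathcal Bf)(z)\rangle+\int_0^t\big\langle\dot\beta(z),(\mathcal B(g-f))(z)\big\rangle .$$
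By (11), the last integrand is at most $C\|\mathcal B\|L(g)$ in absolute value. The expression therefore converges, and its limit is at most $C\|\mathcal B\||\beta_*|$ in absolute value.

On order-$j$ parts, $\mathcal B$ has eigenvalue $1-\rho^2\lambda_j'(\rho^2)/\lambda_j(\rho^2)$. By (8), this tends to $1-j^+$ as $\rho\to0$. So $\|\mathcal B\|$ stays bounded. ∎

### B.2 Proof of Theorem 1

Lemmas B.2 and B.3 give the limit of $F$. Below, constants depend only on the language, and $\rho$ is small.

**The leading tensor.** By Lemma B.1,
$$\beta_*=N^{-n}\sum_{j\le D}\frac{f^{[j]}}{\lambda_j(\rho^2)}=\rho^{-2D^+}\big(\hat\beta+O(\rho^2)\big),\qquad \hat\beta=N^{-n}\sum_{j\le D:\ j^+=D^+}\frac{f^{[j]}}{\Phi_{D^+}\,\nu_{j,D^+}}.$$
Define the $\mathbb R^V$-valued symmetric tensors
$$\mathcal T_\ell=\sum_z\beta_*(z)\otimes s^{\otimes\ell},\qquad \mathcal T=\sum_z\hat\beta(z)\otimes s^{\otimes D^+}.$$

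The entries of $s(z)^{\otimes\ell}$ have no part of order above $\ell$. So only the $f^{[j]}$ with $j\le\ell$ contribute to $\mathcal T_\ell$. If $\Phi_\ell>0$, these indices satisfy $j^+\le\ell$. Since $|s|=1$, uniformly over such $\ell$,
$$|\mathcal T_\ell|\le C\rho^{-2\min(\ell,D^+)},\qquad \mathcal T_{D^+}=\rho^{-2D^+}\big(\mathcal T+O(\rho^2)\big).\tag{12}$$

Let $Q(v)=\Phi_{D^+}\mathcal T[v,\dots,v]$. Lemma B.1 gives $Q(s(z))=f^{\rm high}(z)$, so $\mathcal T\ne0$. Write $\mathcal T[v]$ for contraction in one slot. Let $P_*$ project onto the orthogonal complement in $\mathcal E$ of $\{v:\mathcal T[v]=0\}$, and set $k=\operatorname{rank}P_*\ge1$. By symmetry of $\mathcal T$, we have $Q(v)=Q(P_*v)$.

**The retained subspace.** Expand $\Phi'$ in (9) and apply Lemma B.3. For a unit vector $v\in\mathcal E$,
$$v^\top M_\infty v=\sum_{\ell\ge1}\ell\,\Phi_\ell\,\rho^{2\ell}\,|\mathcal T_\ell[v]|^2+O(\rho^{2-2D^+}).$$
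By (12), a term with $\ell<D^+$ is $O(\rho^{-2\ell})$, and a term with $\ell>D^+$ is $O(\ell\rho^{2\ell-4D^+})$. Summing these bounds gives
$$\rho^{2D^+}\,v^\top M_\infty v=D^+\Phi_{D^+}\,|\mathcal T[v]|^2+O(\rho^2).$$

The leading form is positive semidefinite and has the same range as $P_*$. For small $\rho$, the $k$-th eigenvalue of $M_\infty$ is therefore positive and exceeds the next one, if there is one. The projector $P_\rho$ onto the top $k$ eigenvectors satisfies $P_\rho=P_*+O(\rho^2)$.

Since $\gamma^2(H_t-I)\to M_t\to M_\infty$, the matrix $H_t$ has a gap at $k$ for large $t$ and then large $\gamma$. Its top-$k$ projector tends to $P_\rho$ in the iterated limit.

**The truncated logits.** Put $b=P_\rho s(z)$, and let $\hat b$ be a unit vector with $b=|b|\hat b$. By (10),
$$\lim_{t}\lim_{\gamma}F^{\rm top}(z)=\rho|b|\sum_{z'}\Phi(\rho\,\hat b\cdot s')\,\beta_*(z')=|b|\sum_{\ell\ge0}\Phi_\ell\,\rho^{1+\ell}\,\mathcal T_\ell[\hat b,\dots,\hat b].$$
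By (12), the terms with $\ell\ne D^+$ sum to $O(\rho^{2-D^+})$. The limit thus equals
$$\rho^{1-D^+}\big(|b|^{1-D^+}Q(b)+O(\rho)\big).$$

The map $b\mapsto|b|^{1-D^+}Q(b)$, extended by zero at the origin, is homogeneous of degree one and smooth elsewhere. It is therefore Lipschitz, and we may replace $b$ by $P_*s(z)$.

This proves the theorem with $\psi(z)=|P_*s(z)|^{1-D^+}\ge1$. If $P_*s(z)=0$, then $f^{\rm high}(z)=0$, and we set $\psi(z)=1$. ∎

When $n=D=2$, the tensor $\mathcal T$ has only mixed subject–relation blocks, and they represent a multiple of the table $f^{[2]}$. This gives the rank criterion stated after Theorem 2.

### B.3 Proof of Theorem 2

If $M_t\succ0$, then $H_t\succ I$ for large $\gamma$, and $P$ is the identity on $\mathcal E$. By (10),
$$F^{\rm top}(z)\to\rho\sum_{z'}\Phi(\rho\,s\cdot s')\,\beta_t(z'),\qquad F^{\rm tail}(z)\to\bar\rho\,\Phi_0\sum_{z'}\beta_t(z').$$
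Substituting $\beta_t=N^{-n}\sum_jg_t^{[j]}/\lambda_j(\rho^2)$ and applying Lemma B.1 gives both formulas.

Comparing (8) term by term gives $\lambda_j(\rho)\ge\rho^{-j}\lambda_j(\rho^2)$. This proves the three lower bounds in (4).

For the upper bounds, put $\nu=\mathbb E\,\bar c^{\,2}=1/(n(N-1))\le1/2$. By exchangeability, $\nu_{1\ell}=\mathbb E\,\bar c^{\,\ell+1}$. Hence $\nu_{01}=0$, $\nu_{11}=\nu$, and $\nu_{0\ell},\nu_{1\ell}\le\nu$ for $\ell\ge2$. It follows that
$$\Phi_0\le\lambda_0(v)\le\Phi_0+0.35\,\nu v^2\le\Phi_0(1+2v^2),\qquad \frac{\nu v}2\le\lambda_1(v)\le\frac{\nu v}2(1+0.7v).\tag{13}$$
These imply $\chi_0\le\rho+2\rho^3$ and $\chi_1\le1+\rho$. ∎

## Appendix C. Proof of Theorem 3

Dots now denote derivatives in the rescaled time $\rho^2t\in[0,T]$. Constants may depend on the language, $\gamma_1$ and $T$, except for $C_0$ and $c_0$, which depend only on the language. No constant depends on $\rho$, which is small.

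Put $\bar R=\sum_zR(z)$ and $\Gamma=\sum_zR(z)s^\top$. We have $\bar\sigma(v)=\bar\sigma(0)+v/2+O(v^2)$ and $\bar\sigma'(v)=1/2+O(|v|)$. Equation (3) becomes
$$\gamma_1\dot a=\frac{\bar\sigma(0)}\rho\,\bar R+\frac12\Gamma u+O(\rho|u|^2),\qquad \gamma_1\dot u=\frac12\Gamma^\top a+O(\rho|a||u|).\tag{14}$$
Direct differentiation also gives
$$\dot L(F)=-\gamma_1^2\,\mathbb E|\dot\theta|^2.\tag{15}$$

Each $R(z)$ has sum zero. So the coordinate sum of $a$ is constant in time, centered, and independent of $u$. Hence $F(z)$ has sum zero, and by (15) it stays in the compact set on which (11) holds.

**The mean readout is small.** Let $\bar a=\mathbb E\,a$. Since $\bar\sigma$ is 1-Lipschitz, (3) gives
$$|\dot a-\dot{\bar a}|\le C(|u|+\mathbb E|u|),\qquad|\dot u|\le C(|a-\bar a|+|\bar a|).$$
As long as $|\bar a|\le1$, Grönwall's inequality gives $|\theta|\le CZ$. It follows that $F(z)=\gamma\bar\sigma(0)\bar a+O(1)$. Since $F$ is bounded, $\bar a=O(\rho)$.

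For small $\rho$, the value $|\bar a|=1$ is thus never reached, and these bounds hold on all of $[0,T]$. By (14), also $\mathbb E\,u=O(\rho)$.

**The fluctuations are linear.** Subtracting the mean of $a$ in (14) and applying Grönwall's inequality,
$$\theta=U\theta(0)+O(\rho Z^2),\qquad\dot U=\mathcal GU,\quad U(0)=I,\qquad\mathcal G=\frac1{2\gamma_1}\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix}.\tag{16}$$

The symmetric matrix $\mathcal G$ anticommutes with $\mathcal S=\operatorname{diag}(I,-I)$. So $U^\top\mathcal SU=\mathcal S$, and therefore $U\mathcal SU^\top=\mathcal S$. The positive definite matrix $\Sigma=UU^\top$ then satisfies $\Sigma\mathcal S\Sigma=\mathcal S$. The diagonal blocks of this identity give
$$\Sigma_{aa}=(I+\Sigma_{au}\Sigma_{au}^\top)^{1/2}\succeq I,\qquad\Sigma_{uu}=(I+\Sigma_{au}^\top\Sigma_{au})^{1/2}.$$

Put $\hat f=\gamma\bar\sigma(0)\bar a$ and $\hat B=\gamma_1\Sigma_{au}/2$. Uniformly over $b\in\mathcal E$ with $|b|\le1$,
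$$\begin{aligned}H_t&=(I+4\hat B^\top\hat B/\gamma_1^2)^{1/2}+O(\rho),\\ \mathcal F_t(\rho b,\bar\rho)&=\hat f+\hat Bb+O(\rho),\\ \mathcal F_t(\rho b,0)&=\hat Bb+O(\rho).\end{aligned}\tag{17}$$
The second line uses the expansion of $\bar\sigma$. For the third, write $\sigma(v)=(v+|v|)/2$. The law of $U\theta(0)$ is symmetric about the origin, so (16) gives $\mathbb E[a\,|u\cdot b|]=O(\rho)$.

**Convergence.** By (14) and the bounds above,
$$\gamma_1^2|\dot{\bar a}|^2\ge|\bar R|^2-O(\rho),\qquad \gamma_1^2\,\mathbb E|\dot u|^2\ge\tfrac14\|\Gamma\|_F^2-O(\rho).$$
By convexity, $L\le\langle R,f-F\rangle$. By (17), $f-F$ is within $O(\rho)$ of an affine function of $s$. The vectors $s(z)$ affinely span $\mathcal E$, so the coefficients of this function are at most $C_0|F-f|+O(\rho)$. With (11), this gives
$$L\le C_0\big(|\bar R|+\|\Gamma\|_F\big)\sqrt L+O(\rho).$$
Hence $L\le C_0(|\bar R|^2+\|\Gamma\|_F^2)+O(\rho)$, after enlarging $C_0$. Now (15) yields $\dot L\le-c_0L+O(\rho)$. At the final time,
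$$L(F)\le L(0)\,e^{-c_0T}+O(\rho).$$

In the stated limit, therefore, $F\to f$, $\hat f\to f^{[0]}$ and $\hat B\to B$. The first line of (17) gives the limit of $H_t$ and the gap at $k=\operatorname{rank}B$. It also shows that $P$ tends to the projector onto the row space of $B$. Taking $b=s-Ps$ in the second line and $b=Ps$ in the third completes the proof. ∎

## Appendix D. Proofs of the Corollaries

Throughout, we ignore vectors with equal coordinates, since they do not affect predictions.

### D.1 Proof of Corollary 1

By Theorem 1, it suffices to show that $D\ge2$ and that the answer is the unique largest coordinate of $f^{\rm high}(z)$.

For factual recall, $\log p(y\mid i,l)=\log(\alpha\pi(y\mid l))+h_y(i,l)$. Here $h_y(i,l)$ lies in $[\Lambda_-,\Lambda_+]$ if $y=\varphi(i,l)$, and is zero otherwise. With uniform averages,
$$f^{[2]}=h-\mathbb E_ih-\mathbb E_lh+\mathbb E_{i,l}h .$$
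Each coordinate of the three averages lies in $[0,q\Lambda_+]$. The coordinate of the answer is thus at least $\Lambda_--2q\Lambda_+$. Every other coordinate is at most $q\Lambda_+$, which is smaller by assumption. In particular, $D=2$.

For in-context recall, the positions $l,l+1,n$ are distinct when $l\le n-2$. So $D=3$, and
$$f^{[3]}(z)_y=\Lambda\sum_{l\le n-2}\Big(\mathbb 1\{z_l=z_n\}-\frac1N\Big)\mathbb 1\{z_{l+1}=y\}.$$
The coordinate of the answer is at least $\Lambda(1-(n-2)/N)>0$. All other coordinates are at most zero. ∎

### D.2 Proof of Corollary 2

Put $v=\rho^2$, and let $\Pi_l$ project onto the token subspace of position $l$. Since $|\Pi_ls|^2=1/n$ for every context, the integral in (9) can be evaluated inside a trace:
$$\operatorname{tr}(\Pi_lM_t)=\frac vn\sum_{z,z'}\langle\beta_t(z),\beta_t(z')\rangle\big(c_l\,\Phi'(v\bar c)+\Psi(v\bar c)\big).\tag{18}$$
Here $c_l=e_l(z_l)\cdot e_l(z_l')$ and $\bar c=s\cdot s'$. We also use the series
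$$\bar c\,\Phi'(v\bar c)+\Psi(v\bar c)=\Phi_0+\sum_{\ell\ge1}\Phi_\ell\,v^{\ell-1}\big(\ell-(\ell-1)v\big)\,\bar c^{\,\ell},\tag{19}$$
in which $\ell-(\ell-1)v\ge1$.

**(a)** By symmetry,
$$g_t(i)=a_t\mathbb 1_i+(a_t+b_t)\mathbb 1_\tau .$$
Lemma B.3 gives $L(g_t)\to0$, so $a_t\to\infty$ and $b_t\to\log\frac\alpha{1-\alpha}$.

The matrix $M_t$ commutes with all permutations of the simplex, so it is a multiple of the identity. Since $n=1$, formulas (18), (19) and Lemma B.1 show that its trace is positive whenever $\beta_t\ne0$. Theorem 2 therefore applies for large $t$.

After truncation, the correct logit exceeds the other ordinary logits by $\chi_1a_t$. It exceeds the logit of $\tau$ by
$$(\chi_1-\chi_0)(1-1/N)\,a_t-\chi_0b_t .$$
For $\rho\le1/2$, (4) gives $\chi_0\le3/4$ and $\chi_1\ge1$, so both margins diverge. In the tail, the margin of $\tau$ is a fixed positive multiple of $(1-1/N)a_t+b_t$, which also diverges.

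**(b)** The maps $(i,l)\mapsto(ai+b,\,al+b')$ with $a\ne0$ preserve the language, after the corresponding relabeling of outputs. This group is 2-transitive on each position, so both token subspaces are irreducible. They are inequivalent, because translating $i$ acts trivially on only one of them. By Schur's lemma, $M_\infty$ is block diagonal and scalar on each block. To prove $M_\infty\succ0$, it suffices to show that both traces (18) have positive limits.

By the proof of Lemma B.1, the kernel in (18) acts on the component indexed by $S$ with eigenvalue $N^2h_S$, where
$$h_S=\mathbb E\Big[\big(c_l\,\Phi'(v\bar c)+\Psi(v\bar c)\big)\prod_{j\in S}c_j\Big].$$
So the limiting trace is a positive multiple of $\sum_Sh_S\,|f_S|^2/\lambda_{|S|}(v)^2$.

For $S=\emptyset$ and $S=\{1,2\}$, exchangeability lets us replace $c_l$ by $\bar c$. Then (19) gives $h_\emptyset\ge0$ and $h_{\{1,2\}}\ge\lambda_2(v)/v$. Moreover,
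$$\lambda_2(v)\le0.35\,v^2\,\mathbb E|c_1c_2|=1.4\,v^2/N^2 .$$

For $|S|=1$, the term containing $\Phi'$ is nonnegative, because all moments of the $c_j$ are nonnegative. Since $v\le1/4$,
$$h_S\ge-\nu\sum_{\ell\ge2}(\ell-1)\Phi_\ell v^\ell\ge-0.35\,\nu v^2,\qquad\nu=\frac1{2(N-1)}.$$
Using $\lambda_1(v)\ge\nu v/2$ from (13), we obtain
$$\sum_S\frac{h_S\,|f_S|^2}{\lambda_{|S|}(v)^2}\ \ge\ \frac{N^2}{1.4\,v^3}\,|f^{[2]}|^2-2.8\,N\,|f^{[1]}|^2 .$$

In this language, $f^{[2]}$ is $\Lambda\mathbb 1_{i+l}$ minus its average over contexts, and $f^{[1]}$ is $\Lambda'\mathbb 1_{\tau_l}$ minus its average. Hence
$$|f^{[1]}|^2/|f^{[2]}|^2=(\Lambda'/\Lambda)^2\le1/(4v),$$
and the lower bound is positive. Thus $M_\infty\succ0$, and Theorem 2 applies for large $t$, with $g_t\to f$.

The full model ranks $\tau_l$ first because $\Lambda'>\Lambda$. In the truncated model, $i+l$ leads the answer tokens and $\tau_l$ leads the generic tokens. The difference between these two logits is
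$$\Big(1-\frac1N\Big)(\chi_2\Lambda-\chi_1\Lambda')-\frac{\chi_0(\Lambda'-\Lambda)}N .$$
By (4), we have $\chi_2\Lambda\ge2\Lambda'$, $\chi_1\le3/2$ and $\chi_0\le3/4$. The difference is therefore at least $\Lambda'/3-\Lambda'/4>0$. ∎
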